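# Convergence of Low-Rank Gromov-Wasserstein using Convexity in Logarithmic Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank couplings make the Gromov-Wasserstein (GW) problem tractable on large point clouds. The solver of Scetbon, Peyré and Cuturi optimizes them by mirror descent, and its main guarantee is an $O(1/N)$ stationarity bound. The existing proof goes through a long series of Lipschitz estimates on the gradient. We replace all of them by one tangent inequality: up to a sign and an additive constant, the GW energy is convex in the logarithms of the factors. The resulting proof is self-contained, fits on a page, and uses only first derivatives at a single point. It also yields a stronger theorem. The constant $27\|A\|_2\|B\|_2/\alpha^4$, where $A,B$ are the costs and $\alpha$ is a floor on the inner marginal, becomes $4\|A\|_{\max}\|B\|_{\max}$, and the floor can be removed.

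## 1. Introduction

**A fast solver for Gromov-Wasserstein...** The GW problem (Mémoli, 2011) matches two weighted point clouds using only their internal cost matrices $A$ and $B$. Scetbon et al. (2022) restrict it to couplings $P=Q\operatorname{diag}(1/g)R^T$ and update $(Q,R,g)$ by mirror descent (MD), under a floor $g\ge\alpha$. Their main theorem (their Proposition 2) states that one of the first $N$ iterates is stationary up to $O(1/N)$.

**...with a laborious guarantee.** Their proof shows that the energy is smooth relative to entropy, in the sense of Bauschke et al. (2017) and Lu et al. (2018). To do so, it bounds the variation of each of the three blocks of the gradient with respect to each of the three factors. It then converts these bounds into bounds on logarithms and collects the constants. A general MD result of Scetbon et al. (2021), which builds on Ghadimi et al. (2016), finishes the argument. Each division by $g$ along the way costs a factor $1/\alpha$.

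**Related solvers: from gradient differences to Hessians.** We know of no other proof of this theorem, but several neighbouring results have been established. Halmos et al. (2024) and Schmidt et al. (2026) bound gradient differences under a floor on the inner marginals. Hu (2026) analyses a clustering objective using compactness and a line search, assuming that the inner marginal stays away from zero. The most direct argument we know is that of Clément-Cottuz et al. (2026), for multimarginal transport. They compute the second derivatives, bound the Hessian on $\{g\ge\alpha\}$, and compare it with the Hessian of the negative entropy. All of these analyses control how fast the gradient varies, and all rely on a floor.

**Posynomials: from geometric programming to multiplicative updates.** A posynomial is a nonnegative combination of monomials with real exponents. Its convexity in logarithmic coordinates is the basis of geometric programming (Duffin et al., 1967). Lange and Zhou (2014) use the resulting tangent bound to build majorization-minimization algorithms, and this is the device we borrow. It is closely related to the inequality of Baum and Eagon (1967), which Palaiopanos et al. (2017) apply to multiplicative weights. It is also related to the EM algorithm, for which Kunstner et al. (2021) obtain stationarity rates in KL divergence.

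**Our contributions: a first-order proof with no floor.** We observe that the low-rank GW energy is a constant minus a posynomial. The tangent bound then gives a descent inequality whose error is a KL divergence with its arguments in the reverse of the usual order. The stationarity criterion is symmetric, so the order does not matter. The constant in this inequality is simply an upper bound on the partial derivatives of the posynomial, and each of these is either an average of products of costs or nonpositive. No Hessian or difference of gradients is needed. The rest of the argument is standard, and we prove it in full.

## 2. Background on Low-rank Gromov-Wasserstein

**Factored couplings.** Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be positive probability vectors. The costs $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times m}$ are nonzero matrices of powers of distances, so they are symmetric with nonnegative entries. (Appendix B covers arbitrary real matrices.) For a coupling $P$ of $a$ and $b$, expanding the square gives

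$$
\mathcal Q_{A,B}(P):=\sum_{i,j,i',j'}(A_{ii'}-B_{jj'})^2P_{ij}P_{i'j'}
=c-2\sum_{i,j,i',j'}A_{ii'}B_{jj'}P_{ij}P_{i'j'},
$$

where $c$ depends only on $a,b,A,B$.

Fix a rank $r\ge1$ and $0\le\alpha\le1/r$. Let $\mathcal C$ be the polytope of triples $\xi=(Q,R,g)\in\mathbb R_+^{n\times r}\times\mathbb R_+^{m\times r}\times\mathbb R_+^r$ such that

$$
Q\mathbf 1_r=a,\qquad R\mathbf 1_r=b,\qquad Q^T\mathbf 1_n=R^T\mathbf 1_m=g,\qquad g\ge\alpha .
$$

We view $\xi$ as one vector with coordinates $\xi_e$, and call it *positive* if all of them are. For any triple with $g>0$, set $P=Q\operatorname{diag}(1/g)R^T$ and

$$
f(\xi):=2\sum_{i,j,i',j'}A_{ii'}B_{jj'}P_{ij}P_{i'j'},\qquad F(\xi):=c-f(\xi). \tag{1}
$$

If moreover $\xi\in\mathcal C$, then $P$ is a coupling of $a$ and $b$, and $F(\xi)=\mathcal Q_{A,B}(P)\ge0$. The low-rank GW value $F^\star$ is the infimum of $F$ over these points.

**Mirror descent scheme.** Write $\mathrm{kl}(x,y):=x\log(x/y)-x+y\ge0$ and $\mathrm{KL}(\zeta,\xi):=\sum_e\mathrm{kl}(\zeta_e,\xi_e)$. For a positive $\xi\in\mathcal C$ and a step size $\gamma>0$, define

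$$
\mathcal G_\alpha(\xi,\gamma):=\operatorname*{argmin}_{\zeta\in\mathcal C}\ \gamma\langle\nabla F(\xi),\zeta-\xi\rangle+\mathrm{KL}(\zeta,\xi). \tag{2}
$$

The minimizer exists and is unique, by compactness and strict convexity. It is the KL projection of $\xi\odot e^{\gamma\nabla f(\xi)}$ onto $\mathcal C$, which is the update of Scetbon et al. (2022). The inner product in (2) is a derivative along a segment of $\mathcal C$, so only the values of $F$ on $\mathcal C$ matter. In particular, both expressions of $\mathcal Q_{A,B}$ above give the same update.

The scheme starts from a positive $\xi_0\in\mathcal C$ and sets $\xi_{k+1}:=\mathcal G_\alpha(\xi_k,\gamma)$. Its initial gap is $D_0:=F(\xi_0)-F^\star$.

**Convergence of MD.** Stationarity is measured by

$$
\Delta_\alpha(\xi,\gamma):=\frac{\mathrm{KL}(\xi,\zeta)+\mathrm{KL}(\zeta,\xi)}{\gamma^2},\qquad\text{where }\zeta=\mathcal G_\alpha(\xi,\gamma). \tag{3}
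$$

The statement to be proved is the following.

**Theorem** (Scetbon et al., 2022, Proposition 2). *Suppose that $0<\alpha\le1/r$, and take $\gamma=1/(2L_\alpha)$ with $L_\alpha:=27\|A\|_2\|B\|_2/\alpha^4$. Then, for every $N\ge1$,*

$$
\min_{1\le k\le N}\Delta_\alpha(\xi_k,\gamma)\le\frac{4L_\alpha D_0}{N}.
$$

**Route to the theorem.** In §3 we bound the error made by linearizing $F$. In §4 we recall how much a mirror step decreases that linearization. In §5 we add the two inequalities. The proofs are gathered in Appendix A.

## 3. Convexity in Logarithmic Coordinates

**A posynomial objective.** Substituting $P_{ij}=\sum_sQ_{is}R_{js}/g_s$ in (1) gives

$$
f(\xi)=2\sum_{i,j,s,i',j',s'}A_{ii'}B_{jj'}\,\frac{Q_{is}R_{js}}{g_s}\,\frac{Q_{i's'}R_{j's'}}{g_{s'}}. \tag{4}
$$

On the positive orthant, each term is a nonnegative multiple of the exponential of a linear form in $\log\xi$. Hence $f$ is a convex function of $\log\xi$.

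**A reversed descent inequality.** Let $\|\cdot\|_{\max}$ denote the largest absolute entry of a matrix, and set

$$
L:=4\|A\|_{\max}\|B\|_{\max}.
$$

The tangent inequality for this convex function has the following consequence (see Appendix A.1).

**Proposition 1.** *For all positive $\xi,\zeta\in\mathcal C$,*

$$
F(\zeta)\le F(\xi)+\langle\nabla F(\xi),\zeta-\xi\rangle+L\,\mathrm{KL}(\xi,\zeta).
$$

Relative smoothness would require $\mathrm{KL}(\zeta,\xi)$ in the last term. We have no need for it, since (3) controls both divergences.

## 4. Optimality of Mirror Steps

The second ingredient is the usual optimality condition for (2), which also underlies the analyses of Ghadimi et al. (2016) and Scetbon et al. (2021). It holds for any differentiable objective. Its proof shows at the same time that the iterates remain positive, so that the scheme is well defined (see Appendix A.2).

**Proposition 2.** *Let $\xi\in\mathcal C$ be positive and let $\gamma>0$. Then $\zeta=\mathcal G_\alpha(\xi,\gamma)$ is positive, and*

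$$
\langle\nabla F(\xi),\zeta-\xi\rangle\le-\gamma\,\Delta_\alpha(\xi,\gamma).
$$

## 5. Floor-free Convergence

A step gains at least $\gamma\Delta_\alpha$ by Proposition 2 and loses at most $L\gamma^2\Delta_\alpha$ by Proposition 1. Summing over the steps gives our main result (see Appendix A.3).

**Proposition 3.** *Let $0\le\alpha\le1/r$ and $0<\gamma\le1/(2L)$. Then*

$$
\sum_{k\ge0}\Delta_\alpha(\xi_k,\gamma)\le\frac{2D_0}{\gamma},
\qquad\text{and hence}\qquad
\min_{1\le k\le N}\Delta_\alpha(\xi_k,\gamma)\le\frac{2D_0}{\gamma N}\quad\text{for all }N\ge1 .
$$

**Recovering the theorem.** We have $\|\cdot\|_{\max}\le\|\cdot\|_2$, whether $\|\cdot\|_2$ is read as the spectral or the Frobenius norm. Since $\alpha\le1$, it follows that $L\le L_\alpha$. Proposition 3 therefore applies with $\gamma=1/(2L_\alpha)$, and its bound is then exactly $4L_\alpha D_0/N$. This proves the Theorem.

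**Discussion.** Proposition 3 also allows the step $\gamma=1/(2L)$, with the bound $4LD_0/N$. The constant $L$ involves only the largest entries of the costs, and not $\alpha$, $r$, $n$ or $m$. For the value $\alpha=10^{-10}$ used in the experiments of Scetbon et al. (2022), this certified step is more than $10^{40}$ times larger than $1/(2L_\alpha)$. The case $\alpha=0$ shows that the guarantee holds with no floor at all. Like the original theorem, the result assumes exact KL projections, and it concerns the criterion (3) rather than global optimality.

# Supplementary material

## A. Proofs

### A.1. Proof of Proposition 1

By (4), $f$ is convex as a function of $\log\xi$, so it lies above its tangent in these coordinates. Using the identity $x\log(y/x)=y-x-\mathrm{kl}(x,y)$, we get

$$
f(\zeta)-f(\xi)\ \ge\ \sum_e\partial_ef(\xi)\,\xi_e\log\frac{\zeta_e}{\xi_e}
\ =\ \langle\nabla f(\xi),\zeta-\xi\rangle-\sum_e\partial_ef(\xi)\,\mathrm{kl}(\xi_e,\zeta_e).
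$$

Since $\mathrm{kl}\ge0$ and $F=c-f$, it suffices to check that $\partial_ef(\xi)\le L$ for every $e$.

The gradient of $f$ with respect to $P$ is $W:=4APB$. Its entries lie in $[0,L]$, because $P$ is nonnegative with total mass one. Since $\sum_jR_{js}=\sum_iQ_{is}=g_s$, the chain rule gives

$$
\frac{\partial f}{\partial Q_{is}}=\sum_jW_{ij}\frac{R_{js}}{g_s}\le L,\qquad
\frac{\partial f}{\partial R_{js}}=\sum_iW_{ij}\frac{Q_{is}}{g_s}\le L .
$$

Finally, $\partial f/\partial g_s\le0$, because $g$ appears only in the denominators of (4). ∎

### A.2. Proof of Proposition 2

For $0<t<1$, the point $\zeta^t:=\zeta+t(\xi-\zeta)$ is positive and belongs to $\mathcal C$. The objective of (2) is convex along this segment and minimal at $t=0$. Its derivative in $t$ is therefore nonnegative, which reads

$$
\gamma\langle\nabla F(\xi),\xi-\zeta\rangle\ \ge\ \sum_e(\zeta_e-\xi_e)\log\frac{\zeta^t_e}{\xi_e}.
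$$

Let $t\to0$. A term with $\zeta_e=0$ would tend to $+\infty$, while the terms with $\zeta_e>0$ converge. The left side is fixed, so $\zeta$ must be positive. The right side then tends to

$$
\sum_e(\zeta_e-\xi_e)\log\frac{\zeta_e}{\xi_e}=\mathrm{KL}(\xi,\zeta)+\mathrm{KL}(\zeta,\xi)=\gamma^2\Delta_\alpha(\xi,\gamma).
$$

Dividing by $\gamma$ gives the claim. ∎

### A.3. Proof of Proposition 3

All iterates are positive by Proposition 2. Write $\delta_k:=\Delta_\alpha(\xi_k,\gamma)\ge0$. By (3), $\mathrm{KL}(\xi_k,\xi_{k+1})\le\gamma^2\delta_k$. Propositions 1 and 2, together with $\gamma L\le1/2$, give

$$
F(\xi_k)-F(\xi_{k+1})\ \ge\ \gamma\delta_k-L\gamma^2\delta_k\ \ge\ \frac\gamma2\,\delta_k .
$$

Summing over $k$ and using $F(\xi_k)\ge F^\star$ yields $\sum_{k\ge0}\delta_k\le2D_0/\gamma$. The smallest of $\delta_1,\dots,\delta_N$ is at most their mean, hence at most $2D_0/(\gamma N)$. ∎

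## B. Signed Costs and Entropic Regularization

The Theorem does not need the two extensions below. They cover the variants of the solver that Scetbon et al. (2022) also consider.

**Arbitrary real costs.** A low-rank approximation of a distance matrix may have negative entries or fail to be symmetric. For arbitrary real $A$ and $B$, Propositions 1 and 3 hold with $L=8M$, where $M:=\|A\|_{\max}\|B\|_{\max}$.

To see this, we shift the coefficients, as Gopalakrishnan et al. (1991) do for the Baum-Eagon inequality. Set

$$
w_{ij,i'j'}:=2(A_{ii'}B_{jj'}+M)\in[0,4M],\qquad \tilde f(\xi):=\sum_{i,j,i',j'}w_{ij,i'j'}P_{ij}P_{i'j'} .
$$

On $\mathcal C$ we have $F=c+2M-\tilde f$. We may therefore use this expression for $F$ without changing its values or its derivatives along segments of $\mathcal C$. The function $\tilde f$ is a posynomial in which $g$ appears only in denominators. At a point of $\mathcal C$, its gradient with respect to $P$ has entries

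$$
W_{ij}=\sum_{i',j'}(w_{ij,i'j'}+w_{i'j',ij})P_{i'j'}\in[0,8M].
$$

These are the only properties of $f$ used in Appendix A. Since $8M\le L_\alpha$, the Theorem holds for these costs too.

**Entropic regularization.** Let $\varepsilon\ge0$ and $F_\varepsilon:=F+\varepsilon h$, where $h(\xi):=\sum_e\xi_e(\log\xi_e-1)$. Define the step (2), the criterion (3) and the gap $D_0$ with $F_\varepsilon$ in place of $F$. We have

$$
h(\zeta)-h(\xi)-\langle\nabla h(\xi),\zeta-\xi\rangle=\mathrm{KL}(\zeta,\xi).
$$

Proposition 1 therefore holds for $F_\varepsilon$ with the error term $L\,\mathrm{KL}(\xi,\zeta)+\varepsilon\,\mathrm{KL}(\zeta,\xi)$. For consecutive iterates, this term is at most $\max(L,\varepsilon)\gamma^2\delta_k$. Appendices A.2 and A.3 then give Proposition 3 with $\max(L,\varepsilon)$ in place of $L$. This is at most the constant $27(\|A\|_2\|B\|_2/\alpha^4+\varepsilon)$ that Scetbon et al. (2022, Appendix B) use for the regularized scheme.
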